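# The Convergence of Candid Covariance-Free Incremental PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Candid covariance-free incremental PCA (Weng, Zhang and Hwang, 2003) estimates the top $k$ eigenvectors and eigenvalues of a covariance matrix from a stream of points in $\mathbb R^d$. It uses $O(kd)$ space and has no learning rate that must be scaled to the data. We prove that all $k$ estimates converge from almost every starting point, on every bounded stream whose empirical covariance converges to a matrix with simple leading eigenvalues. For i.i.d. data we determine the exact exponent of the convergence rate. Under a nondegeneracy condition on the noise, we also give a finite-sample bound.

## 1 Introduction

The classical incremental methods for principal component analysis (PCA), such as Oja's rule, need a learning rate matched to the unknown eigenvalues. Candid covariance-free incremental PCA, or CCIPCA [15], is a widely used alternative that finds this scale for itself. It maintains vectors $v_1,\dots,v_k\in\mathbb R^d$, whose directions $\hat v_i=v_i/\|v_i\|$ estimate eigenvectors and whose lengths estimate eigenvalues. When a point $X_n$ arrives, it sets $x_1=X_n$ and performs, for $i=1,\dots,k$,

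$$v_i\leftarrow(1-\gamma_n)v_i+\gamma_n(x_i\cdot\hat v_i)\,x_i, \tag{Average}$$

$$x_{i+1}=x_i-(x_i\cdot\hat v_i)\,\hat v_i . \tag{Deflate}$$

The second line uses the new $v_i$. The weight is $\gamma_n=c/n$, where $c-1\ge0$ is called the *amnesic parameter*.

Although Oja's rule is now well understood, we know of no proven global rate for CCIPCA. There are two obstacles. First, the effective step size $\gamma_n/\|v_i\|$ depends on the trajectory, so the iterate is not a product of independent matrices applied to an independent starting vector. Second, for $i>1$ the input $x_i$ has a singular covariance that keeps moving as the earlier vectors converge.

Let the covariance $A$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $e_1,\dots,e_d$. Let $\Pi_i$ be the projection onto the span of $e_{i+1},\dots,e_d$. We track how far the first $i$ estimates stick out of the top $i$-dimensional eigenspace at time $n$:

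$$\Psi_{n,i}=\sum_{l\le i}\|\Pi_i\hat v_{n,l}\|^2 .$$

In short, we show that $v_{n,i}\to\pm\lambda_ie_i$, and that $\Psi_{n,i}$ decays like $n^{-\min(1,\,2cg_i)}$, where $g_i=1-\lambda_{i+1}/\lambda_i$.

### 1.1 The algorithm

1. **Start.** Fix $c\ge1$ and an integer $n_o\ge c$, so that $\gamma_n<1$ for $n>n_o$.
2. **Initialization.** Choose a state $V_{n_o}=(v_1,\dots,v_k)$ of nonzero vectors, independently of the data to come.
3. **Update.** For $n>n_o$, receive $X_n$ and apply (Average) and (Deflate) to obtain $V_n$.

The starting time does not depend on the data distribution.

### 1.2 Initialization

In [15], $v_i$ is initialized to the $i$th data point, after deflation. This can fail, as an example from [2] shows. Suppose every data point lies on a coordinate axis. If $v_1$ starts on an axis, then (Average) keeps it there, whether or not that axis has the largest variance.

We prove that either of two remedies suffices. One is to draw the starting state from any density; an arbitrarily small random perturbation will do. The other is for the data themselves to have a density, in which case the original initialization works.

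### 1.3 The setting of the amnesic parameter

A rough calculation suggests what to expect. Near $\lambda_1e_1$, each update multiplies the expected $e_2$-coordinate of $v_1$ by about $1-\gamma_ng_1$. The starting error therefore fades like $n^{-cg_1}$, while sampling noise contributes $n^{-1/2}$.

Theorem 1.2 confirms this for every $i$. With plain averaging ($c=1$), the exponent of batch PCA is attained only if $\lambda_i\ge2\lambda_{i+1}$. Even $c=5$, the top of the range suggested in [15], requires $\lambda_{i+1}\le0.9\lambda_i$. On the other hand, the exponent of $\Psi_{n,i}$ does not involve $g_1,\dots,g_{i-1}$: deflation does not pass a slow rate on to later subspaces.

### 1.4 Two kinds of trap

Once $v_1,\dots,v_{i-1}$ are accurate, $v_i$ could fail in two ways.

It could *collapse* toward zero. There the effective step size is uncontrolled and the update is discontinuous. We rule this out using an exact property of (Average): it is injective, and it expands volume rapidly when $v_i$ is short. The iterates stay in a fixed ball, so very few starting points can collapse.

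It could also linger near a *saddle*, almost orthogonal to $e_i$. The location of this trap drifts with the earlier vectors, possibly by much more than the sampling noise. We therefore compare two runs with each other, and show that trapped states form a set that is very thin in the direction $e_i$.

### 1.5 Main results

We use the following assumptions.

- **(A1)** $\|X_n\|\le1$.
- **(A2)** $k<d$ and $\lambda_1>\dots>\lambda_k>\lambda_{k+1}$. We write $g=\min_{i\le k}g_i$.
- **(A3)** The $X_n$ are i.i.d. copies of a random vector $X$ with $\mathbb E XX^T=A$.
- **(A4)** For some $\sigma>0$, all $i\le k$, and all $w\perp e_1,\dots,e_i$, we have $\mathbb E[(X\cdot e_i)^2(X\cdot w)^2]\ge\sigma^2\,w^TAw$.

Scaling the data by $s$ and the state by $s^2$ preserves the algorithm, so (A1) just says that the data are bounded. Assumption (A4) is used only in Theorem 1.3. It holds for some $\sigma$ whenever $X$ has a density, and with $\sigma^2=\lambda_k$ when the coordinates $X\cdot e_j$ are independent.

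A *target* is a state $V^*=(\pm\lambda_1e_1,\dots,\pm\lambda_ke_k)$, with any choice of signs.

**Theorem 1.1.** *Assume (A1) and (A2).*

*(a) Let $(X_n)$ be any sequence with $\frac1n\sum_{m\le n}X_mX_m^T\to A$. For Lebesgue-almost every starting state, $V_n$ converges to a target.*

*(b) Assume also (A3), and that $X$ has a density. From any linearly independent starting vectors, $V_n$ converges to a target almost surely. The initialization of [15] almost surely produces such vectors, provided the weights used up to time $n_o$ lie in $(0,1)$.*

Part (a) covers i.i.d. data, stationary ergodic data, and repeated passes over a fixed data set. To state the rates, define

$$\nu_i=\sum_{l\le i}\frac{\mathbb E[(X\cdot e_l)^2\|\Pi_iX\|^2]}{\lambda_l^2}\ \le\ \sum_{l\le i}\frac1{\lambda_l}.$$

**Theorem 1.2.** *Assume (A1)–(A3). Suppose that the starting state has a density, or that the hypotheses of Theorem 1.1(b) hold. Then almost surely, for each $i\le k$,*

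$$\limsup_{n\to\infty}\frac{\ln\Psi_{n,i}}{\ln n}\le-\min(1,2cg_i),$$

*with equality if $2cg_i\le1$ or $\nu_i>0$. Moreover, the limit $V^*$ satisfies $\|V_n-V^*\|^2=O(n^{-\beta})$ for every $\beta<\min(1,2cg)$.*

**Theorem 1.3.** *There is an absolute constant $C$ with the following property. Assume (A1)–(A4). Take $n_o=\lceil c\rceil$, and draw the starting vectors independently and uniformly from the unit ball. Pick $0<\delta<1$ and any*

$$K\ge\max\{200,\ d,\ c,\ 1/g,\ 1/\lambda_k,\ 1/\sigma,\ 1/\delta\}.$$

*Then there are a deterministic time*

$$N\le K^{p},\qquad p=C\Big(1+\frac C{cg}\Big)^{2k},$$

*and an event $\Omega'$ of probability at least $1-\delta$ on which $V_n$ is within $1/K$ of a target for all $n\ge N$. For $i\le k$ and $n\ge N$, writing $a=2cg_i-1/K$,*

$$\mathbb E[\Psi_{n,i}\mathbf 1_{\Omega'}]\le\begin{cases}\dfrac{c^2(\nu_i+1/K)}{(a-1)\,n}+\Big(\dfrac{N+1}{n+1}\Big)^a&\text{if }a>1,\\[3mm] \dfrac1{1-a}\Big(\dfrac{N+1}{n+1}\Big)^a&\text{if }a<1.\end{cases}$$

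The algorithm does not need to know $K$ or $N$. The time $N$ is polynomial in $K$ when $k$ and $cg$ are fixed. When $cg\ge k$, the exponent $p$ is bounded by an absolute constant. We have not optimized it.

### 1.6 Related work

A technical report of Zhang and Weng [16] is cited in [15, 5] as proving almost sure convergence of CCIPCA. We know the report only through these citations and use nothing from it. The example of Section 1.2 shows that, with the original initialization, such a statement needs more than (A1)–(A3). Balsubramani, Dasgupta and Freund [2] list CCIPCA among the estimators whose convergence remains unproven. Cardot and Degras [5] study it experimentally. Demir and Dogan [6] derive high-dimensional dynamics for a different norm-adaptive rule and use CCIPCA as a baseline.

For Oja's rule with prescribed step sizes, finite-sample rates appear in [2], and have been sharpened and extended in [9, 1, 8, 7]. These results do not cover the steps or the deflation of CCIPCA. From [2] we use the logistic drift of the squared overlap with an eigenvector, and the device of restricting expectations to nested events.

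Several other ingredients have standard forms. Approximation by a mean field is the ODE method [3]. The cone argument comes from stable manifold theory, which was used for saddle avoidance in [12]. Comparing two runs to show that a trap is thin follows Jin et al. [11]. Lemma 2.8 is an accessibility argument of the kind used in control theory [10]. The classical trap-avoidance theorems [13, 4] need noise in an unstable direction and a smooth mean field near the trap. Theorem 1.1(a) assumes no noise, and our mean field is discontinuous at $v_i=0$.

## 2 Outline of proof

This section states the lemmas. Their proofs, and those of the theorems, are in the appendix.

By rescaling, we may assume that the starting vectors lie in the unit ball. They then stay there. States carry the Euclidean norm of $\mathbb R^{kd}$. The first $i$ vectors do not depend on the others, so every statement also applies with $i$ in place of $k$.

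Throughout, $K\ge\max\{200,d,c,1/g,1/\lambda_k\}$, and $C$ denotes absolute constants. We write $O^*(y)$ for a quantity of norm at most $K^Cy$. We fix $\epsilon\le K^{-C_1}$, where the absolute constant $C_1$ is sufficiently large compared with the finitely many exponents hidden in this notation. None of those exponents depends on $C_1$. Put

$$h=\epsilon^4,\qquad L=\frac{\ln(1/\epsilon)}g,\qquad\rho=K^{-4}.$$

### 2.1 The mean field

The *duration* of a time interval is the sum of its weights $\gamma_n$. Starting from a time $N_0\ge\max(n_o,c/h)$, cut time greedily into blocks $b$ of duration $h_b\in[h,2h]$. Call their endpoints *checkpoints*. A block is *regular* if

$$\Big\|\sum_{n\in b}\gamma_n(X_nX_n^T-A)\Big\|\le h^2,$$

and the stream is regular if all its blocks are.

Let $P_l=I-\hat v_l\hat v_l^T$ and $Q_l=P_{l-1}\cdots P_1$, with $Q_1=I$. Define

$$F_l(V,M)=Q_lMQ_l^T\hat v_l-v_l,\qquad f(V)=F(V,A),\qquad A_l=\Pi_{l-1}A .$$

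**Lemma 2.1.** *Suppose $K^{-10}\le\|v_l\|\le1$ for all $l$. Then the first two derivatives of $f$ at $V$ are $O^*(1)$, and:*

*(a) If $\gamma_n\le\epsilon$, the $n$th update sends $V$ to $V+\gamma_nF(V,X_nX_n^T)+O^*(\gamma_n^2)$.*

*(b) The map $\Phi_b$ performed by a regular block satisfies*

$$\Phi_b(V)=V+h_bf(V)+O^*(h^2),\qquad D\Phi_b(V)=I+h_bDf(V)+O^*(h^2).$$

Given a target, choose the signs of the $e_l$ so that $v_l^*=\lambda_le_l$. For a perturbation $\Delta=(\Delta_1,\dots,\Delta_k)$, write $\Delta_{lj}=\Delta_l\cdot e_j$ and

$$|\Delta|_*^2=\sum_{j\ge l}\Delta_{lj}^2+\sum_{j<l}(\Delta_{lj}+\Delta_{jl})^2 .$$

This norm is within a factor of $2$ of $\|\Delta\|$. Call a state *settled* if $|V-V^*|_*\le\epsilon^3$ for some target.

**Lemma 2.2.** *The Jacobian $J=Df(V^*)$ is given by*

$$(J\Delta)_l=\Big(\frac{A_{l+1}}{\lambda_l}-I\Big)\Delta_l-\sum_{j<l}\frac{\lambda_l}{\lambda_j}\Delta_{jl}\,e_j .$$

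*It is self-adjoint for $|\cdot|_*$, with eigenvalues in $[-1,-g]$. On a regular stream, if $|V-V^*|_*\le\epsilon$ at a checkpoint, then the state settles within duration $CL$. A settled state remains settled, with the same target, at all later checkpoints.*

In the next two subsections we fix $i$ and abbreviate

$$v=v_i,\qquad r=\|v\|,\qquad u=v/r,\qquad R=u^TA_iu,\qquad\alpha=u\cdot e_i .$$

For $i=1$, conditions on the earlier vectors are vacuous.

### 2.2 A volume bound for collapse

**Lemma 2.3.** *For $x\in\mathbb R^d$ and $0<\gamma<1$, the map $v\mapsto(1-\gamma)v+\gamma(x\cdot u)x$ is an analytic injection of $\mathbb R^d\setminus\{0\}$ into itself. With $x^\perp=x-(x\cdot u)u$, its derivative is $(1-\gamma)I+\gamma x(x^\perp)^T/r$, which has determinant at least*

$$(1-\gamma)^d\Big(1+\frac{\gamma\|x^\perp\|^2}r\Big).$$

In particular, preimages of null sets are null. The inputs $x_i$ do not depend on $v_i$, so we can multiply these determinants along a run.

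**Lemma 2.4.** *Fix a regular stream and starting values of $v_1,\dots,v_{i-1}$ for which these vectors are settled at a checkpoint $n'$. Let $n''$ be a checkpoint at duration $t\ge\ln n'$ after $n'$. The starting values of $v_i$ for which $r<\rho/2$ at every checkpoint in $[n',n'']$ occupy at most a fraction $e^{-t}$ of the unit ball.*

### 2.3 Escape from saddles

Choose $\theta\in[\rho^2/100,\rho^2/50]$ at distance at least $K^{-11}$ from every eigenvalue of $A$. This is possible because the excluded values have total length at most $2dK^{-11}<\rho^2/100$. Note that $\theta/2\ge K^{-9}$.

Call the state *trapped* if $v_1,\dots,v_{i-1}$ are settled and

$$R\ge\theta,\qquad\theta/2\le r\le(1-g/2)\lambda_i,\qquad|v\cdot e_j|\le\epsilon\ \text{ for all }j\le i .$$

**Lemma 2.5.** *On a regular stream, suppose $r\ge\rho/2$ at a checkpoint that comes at least duration $2L$ after $v_1,\dots,v_{i-1}$ have settled. Then at every checkpoint at least $CL$ later, either the state is trapped, or $v_1,\dots,v_i$ are settled within a further duration $CL$.*

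The next lemma says that the trap is thin.

**Lemma 2.6.** *Consider two runs of $(v_1,\dots,v_i)$ on the same sequence of regular blocks, of total duration $t$. Suppose both are trapped at all the checkpoints, with the same target for the first $i-1$ vectors. Then their difference $\Delta$ at the first checkpoint satisfies*

$$|\Delta_i\cdot e_i|\le O^*(\sqrt\epsilon)\,\|\Delta\|+e^{-gt/8}.$$

These lemmas yield Theorem 1.1(a). For a finite-sample bound, we show that a short stretch of data is likely to push the state off the thin set.

**Lemma 2.7.** *Assume (A3), (A4) and $K\ge1/\sigma$. Let $N_0<m<m'$ be fixed checkpoints separated by duration at least $(8/g)\ln m$. The probability that the stream is regular and the state is trapped at every checkpoint in $[m,m']$ is $O^*(\epsilon^{1/4})$.*

### 2.4 Data with a density

Theorem 1.1(b) reduces to part (a) through the following.

**Lemma 2.8.** *Assume (A3), that $X$ has a density, and that $k<d$. For any fixed linearly independent starting vectors, there is a time $m$ at which $V_m$ has a density on $\mathbb R^{kd}$.*

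### 2.5 The final phase

Let $\mathcal F_n$ be the history up to time $n$, and put $Y_n=\sum_{l\le i}\|\Pi_iv_{n,l}\|^2/\lambda_l^2$. Within distance $\epsilon$ of a target, $\Psi_{n,i}=(1+O^*(\epsilon))Y_n$.

**Lemma 2.9.** *Assume (A3). If $\gamma_n\le\epsilon$ and $\|V_{n-1}-V^*\|\le\epsilon$, then*

$$\mathbb E[Y_n\mid\mathcal F_{n-1}]\le\big(1-\gamma_n(2g_i-O^*(\epsilon))\big)Y_{n-1}+\gamma_n^2(\nu_i+O^*(\epsilon)),$$

$$\mathbb E[Y_n\mid\mathcal F_{n-1}]\ge(1-3\gamma_n)Y_{n-1}+\gamma_n^2(\nu_i-O^*(\epsilon)).$$

*The upper bound also holds for $|V_n-V^*|_*^2$, with $g$ in place of $g_i$ and $O^*(1)$ in place of $\nu_i$.*

## 3 Open problems

The exponent $p$ in Theorem 1.3 grows exponentially with $k$ when $cg$ is fixed, because we wait for each vector before analyzing the next. Can it be made independent of $k$?

Assumption (A4) is unnecessary for convergence. Is it needed for a polynomial bound on $N$?

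Finally, can the volume argument be adapted to other self-scaling methods, such as online EM for PCA [14], where a matrix takes the place of $\|v_i\|$?

## A The mean field

### A.1 Proof of Lemma 2.1

One update moves each vector by at most $2\gamma_n$, so all lengths stay above $K^{-10}/2$ during the step or block. In this region, $\hat v_l$ and $P_l$ have first and second derivatives $O^*(1)$. So does $Q_l$, by the product rule, since it has at most $k\le K$ factors, each of norm at most one.

The update has the form $V'=V+\gamma_nG(V,V')$, where

$$G_l(V,V')=Q_l(V')X_nX_n^TQ_l(V')^T\hat v_l-v_l .$$

The function $G$ and its first two derivatives are $O^*(1)$, and $G(V,V)=F(V,X_nX_n^T)$. Since $V'-V=O^*(\gamma_n)$, part (a) follows.

Differentiating gives $DV'=I+\gamma_n(\partial_1G+\partial_2G\,DV')$. Hence $DV'=I+O^*(\gamma_n)$, and substituting this back,

$$DV'=I+\gamma_nD_VF(V,X_nX_n^T)+O^*(\gamma_n^2).$$

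Within a block the state moves by $O^*(h)$. Summing the increments and multiplying the derivatives, we obtain

$$\Phi_b(V)=V+\sum_{n\in b}\gamma_nF(V,X_nX_n^T)+O^*(h^2),$$

$$D\Phi_b(V)=I+\sum_{n\in b}\gamma_nD_VF(V,X_nX_n^T)+O^*(h^2).$$

As $F$ is affine in its matrix argument, regularity gives (b). ∎

### A.2 Proof of Lemma 2.2

At the target, $Q_l=\Pi_{l-1}$ and $f(V^*)=0$. Let a dot denote the derivative in direction $\Delta$. The derivative of $\hat v_j$ is $w_j=(I-e_je_j^T)\Delta_j/\lambda_j$, and $\dot P_j=-w_je_j^T-e_jw_j^T$. The product rule gives

$$\dot Q_le_l=\dot Q_l^Te_l=-\sum_{j<l}\frac{\Delta_{jl}}{\lambda_j}e_j. \tag{1}$$

Thus $Q_lA\dot Q_l^Te_l=0$, and $\dot f_l=\lambda_l\dot Q_le_l+A_lw_l-\Delta_l$. This is the stated formula.

In the coordinates that define $|\cdot|_*$, the map $J$ is diagonal. It multiplies $\Delta_{lj}$ by $-(1-\lambda_j/\lambda_l)$ for $j>l$, and $\Delta_{ll}$ by $-1$. For $j<l$,

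$$(J\Delta)_{lj}+(J\Delta)_{jl}=-\Delta_{lj}-\frac{\lambda_l}{\lambda_j}\Delta_{jl}-\Big(1-\frac{\lambda_l}{\lambda_j}\Big)\Delta_{jl}=-(\Delta_{lj}+\Delta_{jl}).$$

Now let $\Delta=V-V^*$ with $|\Delta|_*\le\epsilon$. Since $f(V)=J\Delta+O^*(\|\Delta\|^2)$, Lemma 2.1 shows that one block later

$$|\Delta'|_*\le(1-h_bg/2)|\Delta|_*+h_bO^*(\epsilon^4).$$

So the balls of radius $\epsilon$ and $\epsilon^3$ are both invariant. After duration $t$ the error is at most $e^{-gt/2}\epsilon+O^*(\epsilon^4)$. ∎

## B A volume bound for collapse

When $v_1,\dots,v_{i-1}$ are settled on a regular stream, they are within $O^*(\epsilon^3)$ of their target at all later times, including between checkpoints. The input to $v_i$ at time $n$, which we write as $x_{n,i}$, is then $\Pi_{i-1}X_n+O^*(\epsilon^3)$. Therefore

$$\sum_{n\in b}\gamma_nx_{n,i}x_{n,i}^T=h_b\big(A_i+O^*(\epsilon^3)\big). \tag{2}$$

This holds however short $v_i$ may be.

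### B.1 Proof of Lemma 2.3

The image $v'$ is nonzero because

$$\|v'\|\ge u\cdot v'=(1-\gamma)r+\gamma(x\cdot u)^2. \tag{3}$$

For injectivity we may assume $x\ne0$. Write $v=s\hat x+w$ with $w\perp x$. The map sends $w$ to $(1-\gamma)w$, and $s$ to

$$(1-\gamma)s+\frac{\gamma\|x\|^2s}{\sqrt{s^2+\|w\|^2}},$$

which is strictly increasing in $s$ for fixed $w$. The formula for the derivative follows from $Du=(I-uu^T)/r$. Its determinant is $(1-\gamma)^{d-1}(1-\gamma+\gamma\|x^\perp\|^2/r)$. ∎

### B.2 Proof of Lemma 2.4

Take a starting value of the kind described. Then $r\le\rho$ at all times in $[n',n'']$. In the following, sums run over $n'<n\le n''$, and $u_{n-1}=\hat v_{n-1,i}$.

Summing (3) gives $\sum\gamma_n(x_{n,i}\cdot u_{n-1})^2\le\rho+\rho t\le2\rho t$. By (2), $\sum\gamma_n\|x_{n,i}\|^2\ge t(\lambda_i-O^*(\epsilon^3))$. Subtracting,

$$\sum\gamma_n\|x_{n,i}^\perp\|^2\ge\lambda_it/2 .$$

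Since $\gamma_n\le\rho$ here, and $\ln(1+y)\ge y/2$ on $[0,1]$,

$$\sum\ln\Big(1+\frac{\gamma_n\|x_{n,i}^\perp\|^2}\rho\Big)\ge\frac{\lambda_it}{4\rho}\ge\frac{K^3t}4\ge50\,cd\,t .$$

For the contracting factors, we use $\ln(1-c/n)\ge-c/(n-n_o)$ up to time $n'$, and $\ln(1-\gamma_n)\ge-2\gamma_n$ afterwards:

$$\prod_{n_o<n\le n''}(1-\gamma_n)^d\ge\big((en')^{-c}e^{-2t}\big)^d\ge e^{-4cdt}.$$

By Lemma 2.3, the map from the starting value of $v_i$ to its value at time $n''$ has Jacobian determinant at least $e^t$ on the set in question. This map is injective and takes values in the unit ball. The change of variables formula finishes the proof. ∎

## C Escape from saddles

### C.1 Proof of Lemma 2.5

*A bound valid at all lengths.* For any unit vector $w$, one update gives $|w\cdot v'|\le(1-\gamma_n)|w\cdot v|+\gamma_n|w\cdot x_{n,i}|$. By Cauchy–Schwarz and (2), one block gives

$$|w\cdot v'|\le e^{-h_b}|w\cdot v|+h_b\big(\sqrt{w^TA_iw}+O^*(\epsilon^{3/2})\big).$$

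Iterate this, using $h_b\le2(1-e^{-h_b})$. At every checkpoint at least $2L$ after the earlier vectors have settled,

$$|w\cdot v|\le2\sqrt{w^TA_iw}+\epsilon\quad\text{for all unit }w. \tag{4}$$

Taking $w=e_j$ gives $|v\cdot e_j|\le\epsilon$ for $j<i$. Taking $w=u$ shows that $r\ge\rho/2$ implies $R\ge\rho^2/50\ge\theta$.

*An invariant region.* While $r\ge\theta/2$, Lemma 2.1 gives $v'=v+h_b(A_iu-v+O^*(\epsilon^3))$ over a block. By Taylor expansion,

$$r'=r+h_b\big(R-r+O^*(\epsilon^3)\big), \tag{5}$$

$$R'=R+h_b\big(2\|A_iu-Ru\|^2/r+O^*(\epsilon^3)\big), \tag{6}$$

$$\alpha'^2=\alpha^2+h_b\big(2\alpha^2(\lambda_i-R)/r+O^*(\epsilon^3)\big). \tag{7}$$

Each of these quantities changes by $O^*(h)$ per block. If $R$ is that close to $\theta$, it is at distance at least $K^{-11}/2$ from the spectrum of $A_i$. Then $\|A_iu-Ru\|\ge K^{-11}/2$, and $R$ increases by (6). If $r$ is that close to $\theta/2$ while $R\ge\theta$, then $r$ increases by (5). Hence $R\ge\theta$ and $r\ge\theta/2$ hold at the checkpoint in the hypothesis and at all later ones.

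Now consider a checkpoint at least $CL$ later. There are two cases.

*Case 1: $|\alpha|<\epsilon$ at every checkpoint between the two, inclusive.* Then $R\le\lambda_{i+1}+\epsilon^2$ at those checkpoints. By (5), at the later one we have $r\le\lambda_{i+1}+O^*(\epsilon^2)\le(1-g/2)\lambda_i$. Also $|v\cdot e_i|\le|\alpha|$. The state is trapped.

*Case 2: $|\alpha|\ge\epsilon$ at one of them.* We use the inequality $\lambda_i-R\ge g\lambda_i(1-\alpha^2)$, as in [2]. Whenever $\epsilon^2\le\alpha^2\le1-\epsilon^{5/2}$, half of the drift in (7) outweighs the error, so

$$\alpha'^2\ge\alpha^2+h_b\frac{g\lambda_i}r\alpha^2(1-\alpha^2).$$

In particular $\alpha^2$ stays at least $\epsilon^2$. By (5) and $R\le\lambda_i$, after duration $CL$ we have $r\le2\lambda_i$ permanently.

From then on, each block multiplies $\alpha^2$ by at least $1+h_bg/4$ until it reaches $1/2$. Each further block multiplies $1-\alpha^2$ by at most $1-h_bg/4$ until it reaches $\epsilon^{5/2}$. This takes duration $CL$, after which $1-\alpha^2$ stays below $2\epsilon^{5/2}$.

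Thus $R=\lambda_i-O(\epsilon^{5/2})$, and after another $CL$, (5) gives $r=\lambda_i+O^*(\epsilon^{5/2})$. The first $i$ vectors are now within $O^*(\epsilon^{5/4})$ of a target, and Lemma 2.2 applies. ∎

### C.2 Proof of Lemma 2.6

At each checkpoint, let $\Delta$ be the difference of the runs, and write $\Delta_i=se_i+\Delta^\perp$ with $\Delta^\perp\perp e_i$. Put

$$q=\|\Delta^\perp\|+\Lambda|\Delta_{<i}|_*,$$

where $1\le\Lambda=O^*(1)$ is chosen below. If $|s|<\sqrt\epsilon\,q$ at the first checkpoint, we are done. Otherwise, we show that the cone $|s|\ge\sqrt\epsilon\,q$ is invariant and that $|s|$ grows inside it.

Both states are trapped, so $|s|\le2\epsilon$, and in the cone $q\le2\sqrt\epsilon$. Lemma 2.1 therefore applies along the segment joining the states. Every point of this segment is within $O^*(\epsilon)$ of a reference state whose first $i-1$ vectors equal their target and whose last vector lies in the range of $\Pi_i$. At a reference state, $Df$ has the following form.

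- On the first $i-1$ vectors it is the matrix $J$ of Lemma 2.2.
- We have $\partial f_i/\partial v_i=A_i(I-uu^T)/r-I$. The matrix $A_i(I-uu^T)$ multiplies $e_i$ by $\lambda_i$. It preserves $e_i^\perp$, where its norm is at most $\lambda_{i+1}$.
- We have $\partial f_i/\partial v_{<i}=O^*(1)$, and its $e_i$-component vanishes. Indeed, that component is $(\dot Q_i^Te_i)\cdot Au+\lambda_i(\dot Q_ie_i)\cdot u$, which is zero by (1).

Let $1/\bar r$ be the average of $1/r$ along the segment, and let $\mu=\lambda_i/\bar r-1$. Convexity of the norm gives $\bar r\le(1-g/2)\lambda_i$, so

$$\mu\ge g/2,\qquad\lambda_{i+1}/\bar r-1\le\mu-g .$$

Choose $\Lambda$ so that the third item contributes at most $h_b(g/4)\Lambda|\Delta_{<i}|_*$ to the new $\|\Delta^\perp\|$. Integrating $D\Phi_b$ along the segment gives

$$|s'|\ge(1+h_b\mu)|s|-h_bO^*(\epsilon)(|s|+q),$$

$$q'\le\big(1+h_b(\mu-3g/4)\big)q+h_bO^*(\epsilon)(|s|+q).$$

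In the cone, both error terms are $h_bO^*(\sqrt\epsilon)|s|$. Hence

$$|s'|\ge\big(1+h_b(\mu-g/4)\big)|s|\ge\sqrt\epsilon\,q' .$$

So the cone is invariant, and each block multiplies $|s|$ by at least $1+h_bg/4\ge e^{h_bg/8}$. The final value of $|s|$ is at most $1$, so the first was at most $e^{-gt/8}$. ∎

### C.3 Proof of Lemma 2.7

Let $M=\lceil1/\epsilon\rceil$ and $\gamma=\gamma_m\le\epsilon^4$. Enlarging $N_0$ if necessary, we take $N_0\ge n_o+M$; the choice in Appendix E.3 satisfies this. Condition on the starting state and on all data except $Z=(X_{m-M+1},\dots,X_m)$. This fixes $V=V_{m-M}$ and the stream after $m$. Let $\mathcal B$ be the set of values of $Z$ for which the event occurs. We may assume it is nonempty.

Then $V$ is within $O^*(M\gamma)=O^*(\epsilon^3)$ of a trapped state. By Lemma 2.1(a), and because $|\gamma_n-\gamma|\le2M\gamma^2$ during these steps,

$$V_m=V+\gamma Mf(V)+\gamma S+O^*(M^2\gamma^2),\qquad S=\sum_{n=m-M+1}^m\big(F(V,X_nX_n^T)-f(V)\big). \tag{8}$$

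The summands of $S$ are i.i.d., have mean zero, and are $O^*(1)$. By Chebyshev's inequality, $\|S\|\le\epsilon^{-1/4}\sqrt M$ except with probability $O^*(\sqrt\epsilon)$.

Take any two values in $\mathcal B$ that satisfy this bound. Their first $i-1$ vectors have the same target, since both states are close to $V$. Apply Lemma 2.6 on $[m,m']$, and use (8) with $e^{-gt/8}\le1/m\le\gamma$ and $M^2\gamma\le1$. The two values of $S_i\cdot e_i$ differ by $O^*(\epsilon^{1/4}\sqrt M)$. All such values therefore lie in a single interval of this length.

Each summand of $S_i\cdot e_i$ is within $O^*(\epsilon)$ of $(X_n\cdot e_i)(X_n\cdot\Pi_iu)$. The latter has mean zero, and by (A4) its variance is at least

$$\sigma^2(R-\lambda_i\alpha^2)\ge\sigma^2\theta/2\ge K^{-11}.$$

By the Berry–Esseen theorem, a sum of $M$ i.i.d. centered variables, bounded by $2$ and of variance $\tau^2$, falls in a given interval $I$ with probability at most $C(|I|+1)/(\tau\sqrt M)$. Here this is $O^*(\epsilon^{1/4})$. ∎

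### C.4 Proof of Theorem 1.1(a)

Let $E_n=\sum_{m\le n}(X_mX_m^T-A)$. Summation by parts bounds each block sum in the definition of regularity by $(2c+2h)\sup_{n\ge N_0}\|E_n\|/n$. So for any fixed $\epsilon$, the stream is regular once $N_0$ is large enough.

We use induction on $i$. Fix starting values for which $v_1,\dots,v_{i-1}$ converge to a target. They are then eventually settled. By Lemma 2.5, one of the following holds.

1. At all sufficiently late checkpoints, $r<\rho/2$.
2. At all sufficiently late checkpoints, the state is trapped.
3. The vectors $v_1,\dots,v_i$ eventually settle.

The first case occurs for a null set of starting values of $v_i$. This follows from Lemma 2.4, letting $t\to\infty$ and taking a countable union over $n'$.

For the second, fix a checkpoint and consider the values of $v_i$ there that remain trapped forever. By Lemma 2.6 with $t\to\infty$, this Borel set meets each line parallel to $e_i$ in at most one point. It is therefore null, and by Lemma 2.3 so is its preimage at time $n_o$. Take a union over checkpoints.

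Thus the third case holds almost everywhere. Applying this along a sequence $\epsilon\to0$ gives convergence to a target, and Fubini's theorem completes the induction. ∎

## D Data with a density

### D.1 Proof of Lemma 2.8

Allow the inputs to range over all of $\mathbb R^d$. The map from $(X_{n_o+1},\dots,X_m)$ to $V_m$ is analytic, by Lemma 2.3. If its derivative is onto at one point, then it is onto almost everywhere, and the map carries distributions with a density to distributions with a density. So it is enough to find one such input sequence.

Divide the state by $\prod_{n_o<j\le n}(1-\gamma_j)$ and rescale each input. The update becomes $v_l\leftarrow v_l+(x_l\cdot\hat v_l)x_l$. Call an input sequence *admissible* if it ends with linearly independent vectors.

Fix $i$. For a given sequence, let $\mathcal T$ be the space of first-order changes in the final $v_i$ that can be produced by varying the inputs while leaving the final $v_1,\dots,v_{i-1}$ unchanged to first order. Appending one input gives a space $\mathcal T'$ with

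$$\mathcal T'\supseteq\big(I+x_i(x_i^\perp)^T/r\big)\mathcal T. \tag{9}$$

The matrix here is invertible. We show that every admissible sequence has an admissible extension with $\mathcal T=\mathbb R^d$. By (9) this property survives further extension. Doing this for $i=1,\dots,k$ in turn therefore makes the whole derivative onto.

Choose an admissible extension that maximizes $\dim\mathcal T$. Appending any small input gives another maximizer, with equality in (9). Let $\mathcal S=\operatorname{span}(v_1,\dots,v_{i-1})$.

*Every maximizer has $\mathcal S^\perp\subseteq\mathcal T$.* Append a small input $x\in\mathcal S^\perp$ with $x\cdot u\ne0$. Inputs in $\mathcal S^\perp$ leave the earlier vectors unchanged and add $(x\cdot u)x$ to $v_i$. The derivative of this expression in $x$ maps $\mathcal S^\perp$ onto itself. So $\mathcal S^\perp\subseteq\mathcal T'=(I+O(\|x\|^2))\mathcal T$. Now let $x\to0$.

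*Every maximizer has $\mathcal T=\mathbb R^d$.* Let $w\perp\mathcal T$. By the previous step, $w=\sum_{l<i}\beta_lv_l$. Append the input $\sqrt\tau\,y$, for arbitrary $y$ and small $\tau>0$, and write $y_l=Q_ly$. By equality in (9), $\mathcal T'$ is orthogonal to a vector

$$w'=w-\frac\tau r(y_i\cdot w)\big(y_i-(y_i\cdot u)u\big)+O(\tau^2).$$

By the previous step again, $w'$ is a combination of the new vectors $v_l+\tau(y_l\cdot\hat v_l)y_l+O(\tau^2)$, for $l<i$. Its coefficients tend to $\beta_l$ as $\tau\to0$.

Let a bar denote projection onto $\mathcal S^\perp$, and note that $\bar y_l=\bar y$ for $l\le i$. Project both expressions for $w'$ and compare the terms of order $\tau$:

$$\Big(\sum_{l<i}\beta_l(y_l\cdot\hat v_l)+\frac{y_i\cdot w}r\Big)\bar y=\frac{(y_i\cdot w)(y_i\cdot u)}r\,\bar u .$$

We have $\bar u\ne0$ and $\dim\mathcal S^\perp\ge2$, so $\bar y$ and $\bar u$ are linearly independent for almost every $y$. Both coefficients, being polynomials in $y$, must vanish identically.

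The vectors $Q_l^T\hat v_l$ are linearly independent, since $Q_l^T\hat v_l-\hat v_l$ lies in the span of $v_1,\dots,v_{l-1}$. In particular, $y_i\cdot u=y\cdot Q_i^Tu$ is not identically zero, so $y_i\cdot w$ is. The coefficient on the left then gives $\sum_{l<i}\beta_lQ_l^T\hat v_l=0$. Hence $w=0$. ∎

### D.2 Proof of Theorem 1.1(b)

Condition on the starting state and take $m$ from Lemma 2.8. The state $V_m$ has a density and is independent of the later data, whose empirical covariance converges to $A$ almost surely. Apply part (a) from time $m$, together with Fubini's theorem.

For the initialization of [15], suppose the vectors created so far are linearly independent. Their Gram determinant after the next step, including any newly created vector, is an analytic function of the next input. It is nonzero when that input is nonzero and orthogonal to all the current vectors. So it is nonzero almost surely, and induction gives the claim. ∎

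## E The final phase

### E.1 Proof of Lemma 2.9

Write $V=V_{n-1}$, $\gamma=\gamma_n$ and $z=(\Pi_iv_l/\lambda_l)_{l\le i}$. Then $Y_{n-1}=\|z\|^2$ and $z=O^*(\epsilon)$.

Let $\tilde V$ be obtained by replacing $v_l$ with $(I-\Pi_i)v_l$ for $l\le i$. At $\tilde V$, the span of $e_1,\dots,e_i$ is invariant under $A$ and under $P_1,\dots,P_i$. Therefore $\Pi_if_l(\tilde V)=0$ for $l\le i$. Between $\tilde V$ and $V$ we have $Df=J+O^*(\epsilon)$, so Lemma 2.2 gives

$$\Pi_if_l(V)=(A/\lambda_l-I)\Pi_iv_l+O^*(\epsilon\|z\|).$$

The error is proportional to $\|z\|$, which is why the earlier gaps do not enter. By Lemma 2.1(a),

$$z'=z+\gamma\big(Hz+O^*(\epsilon\|z\|)\big)+\gamma\xi+O^*(\gamma^2).$$

Here $H$ is symmetric with eigenvalues in $[-1,-g_i]$, the term in parentheses is $\mathcal F_{n-1}$-measurable, and

$$\xi_l=\frac{\Pi_iQ_l(X_nX_n^T-A)Q_l^T\hat v_l}{\lambda_l}=\frac{(X_n\cdot e_l)\,\Pi_iX_n}{\lambda_l}+O^*(\epsilon).$$

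Thus $\xi$ has conditional mean zero and conditional second moment $\nu_i+O^*(\epsilon)$. Squaring,

$$\mathbb E[Y_n\mid\mathcal F_{n-1}]=\|z\|^2+2\gamma z^THz+\gamma O^*(\epsilon)\|z\|^2+\gamma^2(\nu_i+O^*(\epsilon)).$$

This gives both bounds. For the last assertion, square the expansion of $V_n-V^*$ from Lemma 2.1(a) in the norm $|\cdot|_*$, with $J$ in place of $H$. ∎

In the remaining proofs, for a given time $N$, let $\Omega_n$ be the event that some target satisfies $\|V_m-V^*\|\le\epsilon$ for all $N\le m\le n$. These events are nested, $\Omega_n\in\mathcal F_n$, and the target is determined by $V_N$.

### E.2 Proof of Theorem 1.2

By Lemma 2.8, we may assume that the starting state has a density. Theorem 1.1(a) gives convergence almost surely. So for each $\epsilon$, the event $\bigcap_{n\ge N}\Omega_n$ almost surely occurs for all large $N$.

*Upper bound.* Let $0<\beta<\min(1,2cg_i)$. For small $\epsilon$ and large $N$, Lemma 2.9 shows that $W_n=n^\beta Y_n\mathbf 1_{\Omega_n}$ satisfies

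$$\mathbb E[W_n\mid\mathcal F_{n-1}]\le W_{n-1}+O(n^{\beta-2}).$$

The errors are deterministic and summable, and adding their tail sum to $W_n$ gives a nonnegative supermartingale. Thus $W_n$ is almost surely bounded, and $\Psi_{n,i}=O(n^{-\beta})$. The same argument applies to $|V_n-V^*|_*^2$.

*Lower bound when $\nu_i>0$.* Let $\zeta_n=n(Y_n-\mathbb E[Y_n\mid\mathcal F_{n-1}])$. Each step moves $z$ by $O(1/n)$, so $|\zeta_n|=O(\sqrt{Y_{n-1}}+1/n)$. By Lemma 2.9 with $\epsilon$ small, for all large $n$,

$$nY_n-(n-1)Y_{n-1}\ge\zeta_n-3cY_{n-1}+\frac{c^2\nu_i}{2n}.$$

On the event $\sum Y_n<\infty$, the conditional variances of the $\zeta_n$ are summable, so $\sum\zeta_n$ converges almost surely. The display then forces $nY_n\to\infty$, contradicting $\sum Y_n<\infty$. Hence $\sum Y_n=\infty$ almost surely, and the limit superior is at least $-1$.

*Lower bound when $2cg_i\le1$.* In this case $\lambda_{i+1}>0$. Let $\mathcal E$ be its eigenspace. The matrix $A_{i+1}/\lambda_i-I$ equals $-g_iI$ on $\mathcal E$. On $\mathcal E^\perp$ its eigenvalues lie in $[-1,-g_i-\kappa]$ for some $\kappa>0$.

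Fix $\beta>2cg_i$, a regular stream, and convergent runs of the earlier vectors. Consider two runs of $v_i$ for which the state stays within $\epsilon$ of the same target after some checkpoint. Let $s$ and $q$ be the norms of the components of their difference in $\mathcal E$ and $\mathcal E^\perp$. By Lemmas 2.1 and 2.2, each block gives

$$s'\ge(1-h_bg_i)s-h_bO^*(\epsilon)(s+q),\qquad q'\le\big(1-h_b(g_i+\kappa)\big)q+h_bO^*(\epsilon)(s+q).$$

For small $\epsilon$ the cone $q\le s$ is invariant. If the runs initially differ by a nonzero multiple of $e_{i+1}$, it follows that at later checkpoints $n$, $s$ is at least a positive constant times $n^{-c(g_i+O^*(\epsilon))}$.

Since $\mathcal E$ lies in the range of $\Pi_i$, for small enough $\epsilon$ the two runs cannot both have $\Psi_{n,i}=O(n^{-\beta})$. So for each checkpoint and target, the values of $v_i$ that stay within $\epsilon$ and achieve this rate meet each line parallel to $e_{i+1}$ at most once. As in Appendix C.4, the corresponding starting states form a null set. Now let $\beta\downarrow2cg_i$ along a sequence. ∎

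### E.3 Proof of Theorem 1.3

Take $\epsilon=K^{-C_1}$ and $N_0=\lceil\epsilon^{-17}\rceil$. We have $\mathbb E\|XX^T-A\|_F^2\le1$. By Chebyshev's inequality and a union bound over blocks, the stream fails to be regular with probability at most

$$h^{-4}\sum_{n>N_0}\gamma_n^2\le c^2\epsilon .$$

*One stage.* Given $N_{i-1}$, define five successive checkpoints. Each is the first one whose duration from its predecessor is at least the amount shown.

| Checkpoint | $n'$ | $n''$ | $m$ | $m'$ | $N_i$ |
|---|---|---|---|---|---|
| Duration | $2L$ | $\ln n'$ | $CL$ | $(8/g)\ln m$ | $CL$ |

Suppose the stream is regular, the first $i-1$ vectors are settled at $N_{i-1}$, and the first $i$ are not settled at $N_i$. By Lemma 2.5, either $r<\rho/2$ at all checkpoints in $[n',n'']$, or the state is trapped at all checkpoints in $[m,m']$.

The first event has probability at most $1/N_0$ by Lemma 2.4, because the starting value of $v_i$ is independent of the stream and the earlier vectors. The second has probability $O^*(\epsilon^{1/4})$ by Lemma 2.7.

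*All stages.* Put $N=N_k$ and $\Omega'=\bigcap_{n\ge N}\Omega_n$. If the stream is regular and all $k$ vectors are settled at $N$, then $\Omega'$ occurs, by Lemma 2.2. So

$$1-\Pr(\Omega')\le c^2\epsilon+k\big(1/N_0+O^*(\epsilon^{1/4})\big)\le\delta .$$

An interval of duration $t$ increases $\ln n$ by at most $2t/c$. The duration from $N_{i-1}$ to $m$ is at most $(C/g)\ln N_{i-1}$, and the duration from $m$ to $N_i$ is at most $(C/g)\ln m$. Therefore

$$\ln N_i\le\Big(1+\frac C{cg}\Big)^2\ln N_{i-1},$$

which gives the bound on $N$.

*The recurrence.* Let $y_n=\mathbb E[Y_n\mathbf 1_{\Omega_n}]$. Since $\Omega_n\subseteq\Omega_{n-1}\in\mathcal F_{n-1}$, Lemma 2.9 gives

$$y_n\le\Big(1-\frac an\Big)y_{n-1}+\frac B{n^2},\qquad B=c^2(\nu_i+O^*(\epsilon)),\qquad y_N=O^*(\epsilon^2).$$

The sequence $\phi_n=B/((a-1)n)$ satisfies $\phi_n=(1-a/n)\phi_{n-1}+B/(n(n-1))$. Hence

$$y_n-\phi_n\le(1-a/n)(y_{n-1}-\phi_{n-1}).$$

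Also $\prod_{N<j\le n}(1-a/j)\le((N+1)/(n+1))^a$. It follows that

$$y_n\le\begin{cases}\dfrac B{(a-1)n}+y_N\Big(\dfrac{N+1}{n+1}\Big)^a&\text{if }a>1,\\[3mm]\Big(y_N+\dfrac B{(1-a)N}\Big)\Big(\dfrac{N+1}{n+1}\Big)^a&\text{if }a<1.\end{cases}$$

Finally, $\mathbb E[\Psi_{n,i}\mathbf 1_{\Omega'}]\le(1+O^*(\epsilon))y_n$. Since $\nu_i\le K^2$ and $B/N=O^*(\epsilon)$, the stated bounds follow. ∎
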